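\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\Ci{\mathcal{C}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Symbol-based preconditioners for nonsymmetric multilevel Toeplitz systems of Markov type: uniform spectral bounds and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

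\begin{abstract}
Reversing the rows of a real multilevel Toeplitz matrix makes it symmetric, so that the minimal residual (MINRES) method applies. The known size-independent eigenvalue bounds for this approach to fractional diffusion require the generating function $f$ to stay in a fixed sector. They degenerate when convection dominates or when a fractional order tends to one. We remove the sector condition for all symbols of Markov type, that is, those with nonpositive off-diagonal Fourier coefficients and $f(0)\ge0$. From samples of $|f|$, windowed circulants and a diagonal boundary weight we build a symmetric positive definite preconditioner, whose setup and application cost $\mathcal O(N\log N)$ operations for $N$ unknowns. Every eigenvalue of the preconditioned symmetrized matrix lies in $[-C,-c]\cup[c,C]$, where $c,C>0$ depend only on the number of levels. For constant-coefficient problems on boxes discretized by first-order Gr\"unwald and upwind schemes, including all-at-once systems, the convergence rate is thus uniform in the step sizes, fractional orders, skewness, anisotropy and P\'eclet number. Under stated conditions, and with constants depending on them, the result extends to coefficients of either sign and to dissipative high-order stencils. We also show that such uniformity is impossible for two-level $\tau$ preconditioners, and that it fails for the ideal preconditioner $T_n(|f|)$.
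\end{abstract}

\section{Introduction}

A central aim of Toeplitz preconditioning is to pass from the generating function $f$ to a solver for $T_\bn(f)$ whose convergence rate is independent of the matrix size. In the multilevel case the classical matrix algebras cannot always achieve this, even for positive definite matrices \cite{ST,NSV}. For nonsymmetric matrices there is the further difficulty that eigenvalues alone do not describe the convergence of Krylov methods.

Pestana and Wathen \cite{PW} overcame the latter difficulty by multiplying the system by the exchange matrix $Y$ and applying MINRES to the symmetric matrix $YT_\bn(f)$. Pestana \cite{Pestana} then studied the ideal preconditioners $T_\bn(\re f)$ and $T_\bn(|f|)$. When $\re f$ is essentially positive, the first one places the moduli of the eigenvalues in $[1,1+\epsilon]$, where $\epsilon=\operatorname{ess\,sup}|\im f|/\re f$. Li and Hon \cite{LiHon} turned this into a fast $\tau$ preconditioner for Riemann--Liouville equations; see \cite{LHNS} for a related GMRES analysis. The bound is useful only under a \emph{sector condition}, namely that $\epsilon$ is moderate. For a one-sided derivative of order $\alpha\in(1,2)$ one has $\epsilon=|\tan(\alpha\pi/2)|$, which blows up as $\alpha\to1$. For steady upwind transport, and for all-at-once discretizations of the heat equation, $\epsilon$ is infinite.

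Hon, Li, Sormani, Krause and Serra-Capizzano \cite{source} addressed this loss of robustness with $\tau$ preconditioners modeled on $|f|$. They report good iteration counts for orders as small as $1.01$. Their analysis of the nonsymmetric case rests on generalized locally Toeplitz theory and concerns weak clustering at $\pm1$, which does not control the eigenvalues nearest to zero. This leaves a natural question: can one construct, from the symbol alone, a fast preconditioner for which MINRES converges uniformly in the size \emph{and} in all parameters of the problem?

The main contribution of this work is a positive answer for every symbol of Markov type. These are the symbols
\[
 f(\theta)=\nu+\sum_{j\in\Z^k\setminus\{0\}}a_j\big(1-e^{\iota\ip j\theta}\big)\not\equiv0,\qquad \nu\ge0,\quad a_j\ge0,\quad \iota^2=-1,
\]
which describe translation-invariant monotone schemes. No separability, ellipticity, decay rate or sector condition is assumed. Our preconditioner has the form $P^{-1}=WBW$. The matrix $B$ is a sum of windowed inverse circulants built from $|f|$, and $W$ is a diagonal weight that distinguishes inflow from outflow boundaries, scale by scale. Theorem~\ref{thm:main} shows that all eigenvalues of $P^{-1}YT_\bn(f)$ lie in $[-C,-c]\cup[c,C]$, with constants depending only on $k$. It also allows negative $a_j$, subject to a comparison with $\re f$ whose constant enters the bounds. Theorem~\ref{thm:high} adds dissipative stencils such as BDF2 and high-order upwinding, provided that their drift does not oppose that of the other terms. To our knowledge, no such uniform bound was known, even for the first-order fractional systems of \cite{source}.

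A second goal is to explain why a new kind of preconditioner is needed. For the two-level model of \cite{source} with one-sided derivatives and a fixed time step, every positive definite $\tau$ preconditioner has condition number at least $cn^{1/4}$ in the limit $\alpha\to1$. The ideal preconditioner $T_n(|f|)$ loses uniformity already for a bidiagonal matrix.

Several ingredients come from earlier work. The matrix $B$ is an additive Schwarz operator \cite{TW} on a Whitney-type covering, and sums of windowed inverse circulants were used for Toeplitz-plus-diagonal systems in \cite{NgPan}. Our scale functions are variants of those of Pruitt \cite{Pruitt}. Weighted energy estimates are classical for transport \cite{JNP}, and norms of order one half for convection--diffusion were studied in \cite{Sangalli}. The new points are a weight that works for an arbitrary jump distribution and respects the symmetrization, and the resulting uniform spectral bound. We also mention the randomized solvers for directed Laplacians \cite{Cohen}. They need no Toeplitz structure, but their cost is nearly linear in the number of nonzero entries, which here can be of order $N^2$.

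The presentation proceeds in the following order. Section~\ref{sec:prelim} introduces the class of symbols, and Section~\ref{sec:neg} contains the negative results. The preconditioner is constructed in Section~\ref{sec:prop} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:ex} gives applications.

\section{Preliminaries on multilevel Toeplitz systems}\label{sec:prelim}

\subsection{Notation}
Let $\bn=(n_1,\dots,n_k)$, $N=n_1\cdots n_k$ and $\Omega=\prod_i\{1,\dots,n_i\}$. Vectors of $\R^N$ are viewed as functions on $\Omega$, extended by zero to $\Z^k$. A function on $\Omega$ also stands for the corresponding diagonal matrix. We write $S^ju(x)=u(x-j)$, and $S_i=S^{e_i}$ for the unit shifts. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and $\|u\|_M^2=\ip{Mu}u$ for positive definite $M$.

The letters $c,C$ denote positive constants depending only on $k$ and on the number $K$ of Definition~\ref{def:class}. The notation $a\asymp b$ means $ca\le b\le Ca$. Operation counts refer to exact arithmetic with fixed $k$ and $N\ge2$.

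\subsection{Symbols of Markov type}
Let $A=T_\bn(f)=[\hat f_{x-y}]_{x,y\in\Omega}$, where $f(\theta)=\sum_j\hat f_je^{\iota\ip j\theta}$ has real coefficients. Only the indices with $|j_i|<n_i$ for all $i$ occur in $A$, so we take $f$ to be a trigonometric polynomial with these indices. Setting $\nu=f(0)$ and $a_j=-\hat f_j$ for $j\ne0$, we have
\[
 f(\theta)=\nu+\sum_{j\neq0}a_j\big(1-e^{\iota\ip j\theta}\big).
\]

\begin{definition}\label{def:class}
Let $f\not\equiv0$ and $\nu\ge0$. The symbol $f$ is of \emph{Markov type} if all $a_j\ge0$. For $K\ge1$, it belongs to $\M_K$ if
\begin{equation}\label{eq:class}
 \nu+\sum_{j\ne0}|a_j|\big(1-\cos\ip j\theta\big)\le K\re f(\theta)\qquad\text{for all }\theta.
\end{equation}
\end{definition}

Every symbol of Markov type belongs to $\M_1$.

\begin{remark}\label{rem:trunc}
Suppose that a nonzero, absolutely convergent series satisfies $\nu\ge0$ and
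\begin{equation}\label{eq:pair}
 |a_j|+|a_{-j}|\le K(a_j+a_{-j})\qquad\text{for all }j\ne0.
\end{equation}
Deleting the Fourier coefficients that do not occur in $A$ leaves $A$ unchanged and does not decrease $\nu$. The resulting polynomial is in $\M_K$, and it is of Markov type if all $a_j\ge0$. Infinite stencils are always treated in this way.
\end{remark}

Let $L=\nu I+\sum_ja_j(I-S^j)$, acting on functions on $\Z^k$, so that $Au$ is the restriction of $Lu$ to $\Omega$. Define
\[
 \Gamma u(x)=\sum_j|a_j|\big(u(x)-u(x-j)\big)^2,\qquad
 \E(u)=\nu\|u\|^2+\tfrac12\sum_{x\in\Z^k}\Gamma u(x).
\]
For $f\in\M_K$, Parseval's identity gives
\begin{equation}\label{eq:energy}
 \E(u)\le K\ip{Au}u,\qquad u\in\R^N.
\end{equation}

\subsection{Symmetrization and MINRES}
The exchange matrix $Y=Y_{n_1}\otimes\cdots\otimes Y_{n_k}$ acts by $Yu(x)=u(\bn+\mathbf 1-x)$, and $YA$ is symmetric. For symmetric positive definite (SPD) $P$, let $\kappa(P,A)$ be the ratio of the largest to the smallest modulus of an eigenvalue of $P^{-1}YA$. If $P$ commutes with $Y$, these moduli are the singular values of $P^{-1/2}AP^{-1/2}$. With $\kappa=\kappa(P,A)$, the residuals of preconditioned MINRES satisfy \cite{ESW}
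\begin{equation}\label{eq:minres}
 \|\mathbf r_q\|_{P^{-1}}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\lfloor q/2\rfloor}\|\mathbf r_0\|_{P^{-1}}.
\end{equation}

\section{Limits of $\tau$ and ideal Toeplitz preconditioners}\label{sec:neg}

The shifted Gr\"unwald scheme \cite{MT} has the symbol $v_\alpha(\theta)=-e^{-\iota\theta}(1-e^{\iota\theta})^\alpha$. Take $k=2$, $n_1=n_2=n$ and
\[
 A_\alpha=T_\bn\big(\nu+v_\alpha(\theta_1)+v_\alpha(\theta_2)\big),\qquad\nu\ge0.
\]
This is the two-level model of \cite{source} with one-sided derivatives and unit coefficients, where $\nu=\Delta x^\alpha/\Delta t$. Each sine vector is even or odd under reversal. Hence every two-level $\tau$ matrix commutes with $Y_n\otimes I$ and $I\otimes Y_n$.

\begin{proposition}\label{prop:tau}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $\nu\ge0$,
\[
 \liminf_{\alpha\downarrow1}\ \inf_P\kappa(P,A_\alpha)\ge c\,(\nu+1/n)^{-1/4},
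\]
where $P$ ranges over the SPD matrices commuting with $Y_n\otimes I$ and $I\otimes Y_n$.
\end{proposition}

\begin{proof}
Write $A=A_\alpha$, $H=(A+A^\top)/2$ and $A'=ZAZ$, where $Z=I\otimes Y_n$. The matrix $H$ is SPD. Scale $P$ so that the singular values of $P^{-1/2}AP^{-1/2}$ lie in $[1,\kappa]$, with $\kappa=\kappa(P,A)$. Then $H\le\kappa P$. Since $ZPZ=P$, every complex vector $u$ satisfies
\begin{equation}\label{eq:test}
 |u^*A'u|\le\kappa\,u^*Pu\le\kappa\,(Au)^*P^{-1}Au\le\kappa^2(Au)^*H^{-1}Au.
\end{equation}
The quadratic forms at the two ends do not involve $P$ and are continuous in $\alpha$. It therefore suffices to test \eqref{eq:test} at $\alpha=1$. There $A$ and $A'$ are the sections of
\[
 L=(\nu+2)I-S_1^{-1}-S_2^{-1},\qquad L'=(\nu+2)I-S_1^{-1}-S_2.
\]

Put $\xi=(\nu+1/n)^{1/2}$. As $\kappa\ge1$, we may assume that $\xi$ is below any fixed absolute constant, so that $n$ is large. Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$, and let
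\[
 z(x)=\psi(x/n)e^{\iota\xi(x_1-x_2)},\qquad u=(I-S_1)z.
\]
Then $u(x)=\xi\,\tilde\psi(x/n)e^{\iota\xi(x_1-x_2)}$, with $\tilde\psi-\iota\psi=\mathcal O(\xi)$ in $C^1$. Using $\nu,1/n\le\xi^2$, we find
\[
 \|u\|\asymp\xi n,\qquad\|Lz\|\le C\xi^2n,\qquad\|L'u-(2-2e^{\iota\xi})u\|\le C\xi^2\|u\|.
\]
Thus $|u^*A'u|\ge c\xi^3n^2$. For $v$ supported in $\Omega$,
\[
 |v^*Au|\le\|(I-S_1^{-1})v\|\,\|Lz\|\le(2v^*Hv)^{1/2}\|Lz\|,
\]
so $(Au)^*H^{-1}Au\le C\xi^4n^2$. Now \eqref{eq:test} gives $\kappa^2\ge c/\xi$.
\end{proof}

\begin{remark}
A $\tau$ matrix cannot distinguish $\theta_2$ from $-\theta_2$, whereas $|f|$ can. For instance, for $f=1+w_1(\theta_1)+w_2(\theta_2)$, the two-level preconditioner of \cite{source} has the symbol $1+|w_1|+|w_2|$, which in general differs from $|f|$. Proposition~\ref{prop:tau} does not conflict with the experiments in that paper. There $\Delta t$ shrinks with $\Delta x$, and $\nu$ stays away from zero in the limit $\alpha\to1$.
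\end{remark}

Matching $|f|$ exactly is not enough either.

\begin{proposition}\label{prop:ideal}
For $k=1$ and $f=1-e^{\iota\theta}$, we have $\kappa\big(T_n(|f|),T_n(f)\big)\ge\frac12\sqrt{\ln n}$.
\end{proposition}

\begin{proof}
The entries of $T=T_n(|f|)$ are $4/(\pi(1-4j^2))$, with $j=x-y$. The off-diagonal ones are negative, and the sum of row $x$ is
\[
 \frac2\pi\Big(\frac1{2x-1}+\frac1{2(n+1-x)-1}\Big).
\]
Hence $\ip{Tv}v\ge\frac2\pi v(1)^2$, which gives $\ip{T^{-1}e_1}{e_1}\le\pi/2$. Also $\ip{T\mathbf1}{\mathbf1}\ge\frac2\pi\ln n$. Since $T_n(f)\mathbf1=e_1$, the smallest singular value of $T^{-1/2}T_n(f)T^{-1/2}$ is at most $\pi/(2\sqrt{\ln n})$. Testing with $e_1$ shows that the largest is at least $\pi/4$.
\end{proof}

\section{Preconditioning proposal for nonsymmetric multilevel Toeplitz systems}\label{sec:prop}

From now on $f\in\M_K$. The first two subsections concern a single direction $i$, and we often omit that index.

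\subsection{Scale functions}
Let $\chi(z)=\max\{-1,\min\{1,z\}\}$. For $r>0$ define
\[
 h_i(r)=\sum_j|a_j|\,\chi(j_i/r)^2,\qquad b_i(r)=\sum_ja_j\,\chi(j_i/r),\qquad\Phi_i(r)=\max\{h_i(r),|b_i(r)|\}.
\]
The first two functions measure diffusion and drift at distance $r$ in direction $i$.

\begin{lemma}\label{lem:scale}
Let $0<r\le r'$.
\begin{enumerate}
\item[(i)] $(r/r')^2h(r)\le h(r')\le h(r)$ and $|r'b(r')-rb(r)|\le(r'-r)h(r)$.
\item[(ii)] $\Phi$ is nonincreasing and $\Phi(r)\le6\Phi(2r)$.
\item[(iii)] If $|b(r)|>2h(r)$, then $\Phi(2r)\le\frac34\Phi(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds for $h$ hold term by term. The difference $r'\chi(j_i/r')-r\chi(j_i/r)$ vanishes if $|j_i|\le r$, and otherwise has modulus at most $r'-r$. This proves (i). It follows that
\[
 |b(r')|\le\frac r{r'}|b(r)|+\Big(1-\frac r{r'}\Big)h(r),
\]
which gives the monotonicity of $\Phi$ and, for $r'=2r$, part (iii). Finally, $h(r)\le4h(2r)$ and $|b(r)|\le2|b(2r)|+h(r)\le6\Phi(2r)$.
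\end{proof}

In particular, $\Phi$ is either positive or identically zero, and its values at comparable arguments are comparable.

\subsection{Windows and boundary weight}
For real $x\in(0,n+1)$ and $l\in\Z$, let
\[
 d(x)=\min\{x,n+1-x\},\qquad t(x)=\log_2\frac x{n+1-x},\qquad r_l=2^{-|l|}(n+1).
\]
Direct computation gives
\begin{equation}\label{eq:logit}
 d=\frac{n+1}{1+2^{|t|}},\qquad1\le d\,t'\le3,\qquad d^2|t''|\le2.
\end{equation}

Let $\zeta(t)=\cos(\frac\pi2t-\frac14\sin2\pi t)$ for $|t|\le1$, and $\zeta(t)=0$ otherwise. This function is even and $C^2$, and $\sum_l\zeta(t-l)^2=1$. The \emph{windows} are $\eta_l(x)=\zeta(t(x)-l)$, extended by zero to $\R$. The window $\eta_l$ vanishes outside the open interval $J_l=\{x:|t(x)-l|<1\}$. By \eqref{eq:logit},
\begin{equation}\label{eq:window}
 |J_l|\le2r_l,\qquad r_l/4\le d\le2r_l\ \text{ on }\overline{J_l},\qquad|\eta_l^{(m)}|\le Cr_l^{-m}\quad(m=0,1,2).
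\end{equation}
We retain the levels $|l|<1+\log_2n$, since the other windows vanish at the grid points. For these levels $r_l>1/2$. Let $M_l$ be the least power of two with $M_l\ge2r_l$. Then $\sum_lM_l\le24n$.

To define the weight, put
\[
 s_l=\begin{cases}\operatorname{sgn}b(r_l),&|b(r_l)|>2h(r_l),\\0,&\text{otherwise},\end{cases}\qquad l\in\Z.
\]
Let $s$ be the piecewise linear function with $s(l)=s_l$, and set
\[
 \omega_i(x)=\int_0^{t(x)}s(t)\,{\rm d}t.
\]
Thus $\omega_i$ varies only near the scales at which drift dominates diffusion. Since $s$ is even and $t(n+1-x)=-t(x)$, we have $\omega_i(n+1-x)=-\omega_i(x)$.

\subsection{The multilevel preconditioner}
For a multi-index $\bl=(l_1,\dots,l_k)$ of retained levels, let $r_{l_i}$, $M_{l_i}$, $J_{l_i}$ and $\eta_{l_i}$ refer to direction $i$. Define
\[
 \eta_\bl(x)=\prod_i\eta_{l_i}(x_i),\qquad V_\bl=\nu+\sum_i\Phi_i(r_{l_i})>0.
\]
Let $X_\bl$ be the space of real functions on $\Z^k$ with period $M_{l_i}$ in direction $i$. Its inner product is the sum over one period. Let $\Ci_\bl(g)$ be the multilevel circulant that multiplies each Fourier mode $e^{-\iota\ip x\theta}$ of this periodic grid by $g(\theta)$. Thus $L$ acts on $X_\bl$ as $\Ci_\bl(f)$. Since $|f(-\theta)|=|f(\theta)|$, the matrix
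\[
 D_\bl=\Ci_\bl(|f|+V_\bl)
\]
is real and SPD.

Let $R_\bl u\in X_\bl$ be the periodization of $\eta_\bl u$, that is, the sum of its translates by all periods. Its transpose is $R_\bl^\top w=\eta_\bl w$. Given $\gamma>0$, the proposed preconditioner is
\begin{equation}\label{eq:P}
 \boxed{\;P^{-1}=WBW,\qquad B=\sum_\bl R_\bl^\top D_\bl^{-1}R_\bl,\qquad W=\operatorname{diag}\big(e^{\gamma\omega(x)}\big),\quad\omega(x)=\sum_i\omega_i(x_i).\;}
\end{equation}

We write $Ru=(R_\bl u)_\bl$, and let $D$ and $\Ci$ be block diagonal with blocks $D_\bl$ and $\Ci_\bl(f)$. Then $B=R^\top D^{-1}R$.

\begin{lemma}\label{lem:basic}
We have $R^\top R=I$, $YBY=B$ and $YWY=W^{-1}$. The matrices $B$ and $P$ are SPD. The setup of $P^{-1}$, and each product with $P^{-1}$, take $\mathcal O(N\log N)$ operations.
\end{lemma}

\begin{proof}
The integers in $J_l$ are distinct modulo $M_l$. Hence $R_\bl^\top R_\bl=\eta_\bl^2$, and these functions sum to one on $\Omega$. It follows that $B$ and $P$ are SPD. The $(x,y)$ entry of the $\bl$-th term of $B$ is $\eta_\bl(x)\eta_\bl(y)$ times an even function of $x-y$. That function is the same for $\bl$ and $-\bl$, and the reversal exchanges $\eta_\bl$ with $\eta_{-\bl}$. Therefore $YBY=B$. The identity for $W$ holds because $\omega$ changes sign under the reversal.

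The periodic grids have total size at most $24^kN$, so the FFT applies $B$ in $\mathcal O(N\log N)$ operations. One FFT of the coefficients gives $f$ on the finest Fourier grid, which contains all the others. The sums of $a_j$ and $|a_j|$ over each hyperplane $j_i=\text{const}$ cost $\mathcal O(N)$. From them, all required values of $h_i$, $b_i$ and $\omega_i$ are obtained in $\mathcal O(n_i\log 2n_i)$ operations.
\end{proof}

\begin{remark}
If $A$ is symmetric, then $W=I$. For $f=1-e^{\iota\theta}$, the weight is comparable to a small power of $x/(n+1-x)$. Passing from $A$ to $W^{-1}AW$ then creates an absorption term of size about $\gamma/d(x)$, which is what is missing in Proposition~\ref{prop:ideal}. The relation $YWY=W^{-1}$ makes this similarity transformation of $A$ a congruence of $YA$, so it is compatible with MINRES.
\end{remark}

\section{Spectral analysis of the preconditioned matrix}\label{sec:analysis}

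For $x\in\Omega$, let $d_i(x)=\min\{x_i,n_i+1-x_i\}$, and define
\[
 U(x)=\nu+\sum_ih_i(d_i(x)),\qquad V(x)=\nu+\sum_i\Phi_i(d_i(x)),\qquad\tn u^2=\E(u)+\|V^{1/2}u\|^2.
\]
Note that $U\le V$. The norm $\tn\cdot$ is in general too weak to make $A$ uniformly bounded. We shall show, however, that $W^{-1}AW$ is coercive in this norm, and that it controls the error made by replacing $A$ with local circulants. Together these two facts give the spectral bound.

\subsection{The effect of the weight}
We begin with a Hardy inequality. It is proved by reduction to lines, in the spirit of \cite{LS}.

\begin{lemma}\label{lem:hardy}
For all $u\in\R^N$, we have $\|U^{1/2}u\|^2\le64k\,\E(u)$.
\end{lemma}

\begin{proof}
Fix $i$ and $j$ with $j_i\ne0$. Since $\|u-S^ju\|=\|u-S^{-j}u\|$, we may assume $j_i>0$. Partition $\Z^k$ into lines $\{x^0+qj:q\in\Z\}$ with $-j_i<x_i^0\le0$, and put $u_q=u(x^0+qj)$. Then $u_q=0$ for $q\le0$, and $\chi(j_i/x_i)\le2/q$ at the point $x=x^0+qj$ for $q\ge1$. Hardy's inequality
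\[
 \sum_{q\ge1}\frac{u_q^2}{q^2}\le4\sum_{q\ge1}(u_q-u_{q-1})^2
\]
gives $\sum_{x\in\Omega}\chi(j_i/x_i)^2u(x)^2\le16\|u-S^ju\|^2$. The same holds with $n_i+1-x_i$ in place of $x_i$. Add the two bounds, multiply by $|a_j|$, and sum over $j$ and $i$.
\end{proof}

The next lemma concerns one direction $i$, whose index is again omitted. Put
\[
 \Lambda(x,q)=\frac{\Phi(d(x))}{\Phi(d(x)+|q|)}\ge1,
\]
with $\Lambda=1$ if $\Phi\equiv0$. The weight is unbounded as $n\to\infty$, but parts (iii) and (iv) show that it changes greatly only along jumps of small total mass.

\begin{lemma}\label{lem:omega}
Let $x,y\in(0,n+1)$ and $d=d(x)$.
\begin{enumerate}
\item[(i)] $\omega'$ is locally Lipschitz, $|\omega'(x)|\le3/d$, and $|\omega''(x)|\le C/d^2$ almost everywhere.
\item[(ii)] $d\,\omega'(x)\,b(d)\ge\Phi(d)-Ch(d)$.
\item[(iii)] $|\omega(x)-\omega(y)|\le8+4\ln\big(\Lambda(x,x-y)\Lambda(y,x-y)\big)$.
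\item[(iv)] $\displaystyle\sum_{j:\,|j_i|>d}|a_j|\,\Lambda(x,j_i)^{1/2}\le5\big(h(d)\Phi(d)\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This follows from $\omega'=s(t)t'$, the bounds $|s|\le1$ and $|s'|\le2$, and \eqref{eq:logit}.

(ii) By the definition of $s_l$, we always have $s_lb(r_l)\ge|b(r_l)|-2h(r_l)$. If $|t(x)-l|\le1$, then $r_l\asymp d$, and Lemma~\ref{lem:scale}(i) gives
\[
 |d\,b(d)-r_lb(r_l)|+r_lh(r_l)\le Cd\,h(d).
\]
Hence $s_lb(d)\ge|b(d)|-Ch(d)$. Since $s(t(x))$ is a convex combination of such $s_l$, we get $s(t(x))b(d)\ge\Phi(d)-Ch(d)$. Multiply by $d\,t'(x)\in[1,3]$.

(iii) Suppose first that $x$ and $z$ lie on the same side of the midpoint, with $d(x)\le d(z)$. Let $t_1=|t(z)|\le t_2=|t(x)|$, and let $m$ be the number of integers $l\in[t_1+2,t_2]$ with $s_l\ne0$. Then
\[
 |\omega(x)-\omega(z)|\le\sum_{t_1-1<l<t_2+1}|s_l|\le m+4.
\]
By \eqref{eq:logit}, the $m$ intervals $[r_l,2r_l]$ lie in $[d(x),d(z)]$, and their interiors are disjoint. Lemma~\ref{lem:scale} gives $\Phi(d(z))\le(3/4)^m\Phi(d(x))$. If $\Phi\not\equiv0$, it follows that
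\[
 |\omega(x)-\omega(z)|\le4+4\ln\frac{\Phi(d(x))}{\Phi(d(z))}.
\]
For general $x,y$, let $z$ be the point between them that is closest to the midpoint. Apply this bound to $(x,z)$ and $(y,z)$, and use $d(z)\le\min\{d(x),d(y)\}+|x-y|$. If $\Phi\equiv0$, then $\omega\equiv0$.

(iv) List the nonzero numbers $|a_j|$ with $|j_i|>d$ as $p_1,p_2,\dots$, in order of nonincreasing $|j_i|$. For the $m$-th of them,
\[
 \Phi(d+|j_i|)\ge\Phi(2|j_i|)\ge\tfrac16h(|j_i|)\ge\tfrac16(p_1+\dots+p_m).
\]
The sum in (iv) is therefore at most
\[
 (6\Phi(d))^{1/2}\sum_m\frac{p_m}{(p_1+\dots+p_m)^{1/2}}\le2\Big(6\Phi(d)\sum_mp_m\Big)^{1/2}.
\]
Finally, $\sum_mp_m\le h(d)$.
\end{proof}

\begin{proposition}\label{prop:weight}
There is $\gamma_0=\gamma_0(k,K)\in(0,1/(32k)]$ such that, for $0<\gamma\le\gamma_0$, the matrix $\widetilde A=W^{-1}AW$ satisfies
\[
 |\ip{(\widetilde A-A)u}v|\le C\tn u\,\tn v,\qquad\ip{\widetilde Au}u\ge c\gamma\tn u^2\qquad(u,v\in\R^N).
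\]
\end{proposition}

\begin{proof}
Let $\gamma\le1/(32k)$. For $x\in\Omega$ and $j\ne0$, put
\[
 m(x,j)=\max_i|\chi(j_i/d_i(x))|,\qquad\Lambda(x,j)=\max_i\Lambda_i(x_i,j_i),\qquad\mu(x,j)=m(x,j)\Lambda(x,j)^{1/4}.
\]
These quantities are even in $j$, and
\begin{equation}\label{eq:sums}
 \sum_j|a_j|\,m(x,j)^2\le U(x),\qquad\sum_j|a_j|\,\mu(x,j)^2\le C\big(U(x)V(x)\big)^{1/2}.
\end{equation}
The first bound is immediate. For the second, consider an index $i$ at which $\Lambda(x,j)$ is attained. If $|j_i|\le d_i(x)$, then $\Lambda(x,j)\le6$, and the first bound applies. The remaining terms are covered by Lemma~\ref{lem:omega}(iv).

Let $x$ and $y=x-j$ belong to $\Omega$, and put $\delta=\omega(x)-\omega(y)$. The $(x,y)$ entry of $\widetilde A-A$ is $a_j(1-e^{-\gamma\delta})$. We compare $\delta$ with
\[
 \delta_0(x,j)=\sum_id_i(x)\,\omega_i'(x_i)\,\chi(j_i/d_i(x)),\qquad|\delta_0(x,j)|\le3k\,m(x,j),
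\]
and claim that
\begin{equation}\label{eq:kernel}
 |1-e^{-\gamma\delta}-\gamma\delta_0(x,j)|\le C\gamma\,\mu(x,j)\,\mu(y,j).
\end{equation}
Since $d_i(y)\le2\max\{d_i(x),|j_i|\}$, we have $m(y,j)\ge m(x,j)/2$. If $m=m(x,j)\le1/2$, then Taylor's formula and Lemma~\ref{lem:omega}(i) give $|\delta-\delta_0|\le Cm^2$ and $|\delta|\le Cm$, and \eqref{eq:kernel} follows. If $m>1/2$, then Lemma~\ref{lem:omega}(iii) gives $|\delta|\le8k+4k\ln(\Lambda(x,j)\Lambda(y,j))$. Therefore
\[
 |1-e^{-\gamma\delta}|\le\gamma|\delta|e^{|\delta|/(32k)}\le C\gamma e^{|\delta|/(16k)}\le C\gamma\big(\Lambda(x,j)\Lambda(y,j)\big)^{1/4},
\]
and \eqref{eq:kernel} holds again.

By \eqref{eq:kernel}, \eqref{eq:sums} and the Cauchy--Schwarz inequality,
\[
 \Big|\ip{(\widetilde A-A)u}v-\gamma\sum_{x\in\Omega}\sum_ja_j\delta_0(x,j)u(x-j)v(x)\Big|\le C\gamma\|(UV)^{1/4}u\|\,\|(UV)^{1/4}v\|.
\]
The inner sum may run over all $j$, because $u$ vanishes outside $\Omega$. Replacing $u(x-j)$ by $u(x)$ changes the double sum by at most
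\[
 3k\sum_{x\in\Omega}\sum_j|a_j|\,m(x,j)\,|u(x)-u(x-j)|\,|v(x)|\le C\E(u)^{1/2}\|U^{1/2}v\|.
\]
We have shown that
\begin{equation}\label{eq:expansion}
 \ip{(\widetilde A-A)u}v=\gamma\ip{Gu}v+\gamma\rho(u,v),\qquad G(x)=\sum_id_i(x)\,\omega_i'(x_i)\,b_i(d_i(x)),
\end{equation}
where
\[
 |\rho(u,v)|\le C\|(UV)^{1/4}u\|\,\|(UV)^{1/4}v\|+C\E(u)^{1/2}\|U^{1/2}v\|.
\]
Lemma~\ref{lem:omega} gives $|G|\le3V$ and $G\ge V-CU$. The first assertion follows.

For the second, Lemma~\ref{lem:hardy} yields
\[
 \|(UV)^{1/4}u\|^2\le\|U^{1/2}u\|\,\|V^{1/2}u\|\le C\E(u)^{1/2}\|V^{1/2}u\|.
\]
Hence, for a constant $C_1$ independent of $\gamma$,
\begin{equation}\label{eq:gain}
 \ip{Gu}u+\rho(u,u)\ge\tfrac12\|V^{1/2}u\|^2-C_1\E(u).
\end{equation}
Combining this with \eqref{eq:energy}, we obtain
\[
 \ip{\widetilde Au}u\ge\Big(\frac1K-C_1\gamma\Big)\E(u)+\frac\gamma2\|V^{1/2}u\|^2.
\]
It remains to take $\gamma_0=\min\{1/(32k),1/(2KC_1)\}$.
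\end{proof}

\subsection{Reduction to local circulants}
Let $Q_\bl$ be the set of lattice points of $\prod_iJ_{l_i}$. Define $Q_\bl^*$ in the same way, after enlarging each $J_{l_i}$ by $r_{l_i}/8$ on both sides. On $Q_\bl^*$ we have $r_{l_i}/8\le d_i\le3r_{l_i}$. Call $\bl$ and $\bl'$ \emph{neighbors} if $|l_i-l_i'|\le1$ for all $i$; in that case $V_\bl\asymp V_{\bl'}$. From \eqref{eq:window} and Lemma~\ref{lem:scale} we obtain two facts.
\begin{enumerate}
\item[(G1)] The sets $Q_\bl^*$ lie in $\Omega$, each point belongs to at most $C$ of them, and $V\asymp V_\bl$ on $Q_\bl^*$.
\item[(G2)] If $\bl'$ is a neighbor of $\bl$, then any translate of $Q_\bl^*$ meets each residue class modulo the periods of $X_{\bl'}$ at most $C$ times.
\end{enumerate}

We call $\phi(x)=\prod_i\phi_i(x_i)$ \emph{adapted to} $\bl$ if each $\phi_i$ vanishes outside $J_{l_i}$, has a Lipschitz derivative on $\R$, and satisfies $|\phi_i^{(m)}|\le Cr_{l_i}^{-m}$ almost everywhere for $m=0,1,2$. The functions $\eta_\bl$, and $\eta_\bl\eta_{\bl'}$ for neighbors $\bl'$, are adapted to $\bl$.

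\begin{lemma}\label{lem:comm}
Let $\phi$ be adapted to $\bl$. For every $u:\Z^k\to\R$ and $w\in X_\bl$,
\[
 \Big|\sum_{x\in\Z^k}\big(L(\phi u)-\phi Lu\big)(x)\,w(x)\Big|\le C\Big(\sum_{x\in Q_\bl^*}\big(V_\bl u(x)^2+\Gamma u(x)\big)\Big)^{1/2}V_\bl^{1/2}\|w\|.
\]
\end{lemma}

\begin{proof}
We have
\[
 \big(L(\phi u)-\phi Lu\big)(x)=\sum_ja_j\big(\phi(x)-\phi(x-j)\big)u(x-j).
\]
Put $m(j)=\max_i|\chi(j_i/r_{l_i})|$, so that $\sum_j|a_j|m(j)^2\le V_\bl$. Then $|\phi(x)-\phi(x-j)|\le Cm(j)$, and
\[
 \Big|\phi(x)-\phi(x-j)-\sum_ir_{l_i}\partial_i\phi(x)\,\chi(j_i/r_{l_i})\Big|\le Cm(j)^2.
\]
These bounds follow from Taylor's formula if $m(j)<1$, and are trivial if $m(j)=1$. Since $|b_i(r_{l_i})|\le V_\bl$, we deduce $|\sum_ja_j(\phi(x)-\phi(x-j))|\le CV_\bl$. Writing $u(x-j)=u(x)-(u(x)-u(x-j))$ gives
\[
 \big|\big(L(\phi u)-\phi Lu\big)(x)\big|\le CV_\bl|u(x)|+CV_\bl^{1/2}\,\Gamma u(x)^{1/2}.
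\]
By (G2), the sum over $x\in Q_\bl^*$ obeys the required bound.

For $x\notin Q_\bl^*$, only the terms with $y=x-j\in Q_\bl$ are present, and they have $m(j)\ge1/8$. By (G2) again, their total is at most
\[
 C\sum_{j:\,m(j)\ge1/8}|a_j|\sum_{y\in Q_\bl}|u(y)|\,|w(y+j)|\le CV_\bl\Big(\sum_{y\in Q_\bl}u(y)^2\Big)^{1/2}\|w\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:local}
For $u\in\R^N$ and $w=(w_\bl)\in\bigoplus_\bl X_\bl$, the following hold.
\begin{enumerate}
\item[(i)] $|\ip{Au}{R^\top w}-\ip{\Ci Ru}w|\le C\tn u\,\|w\|_D$.
\item[(ii)] $\|RR^\top w\|_D\le C\|w\|_D$.
\item[(iii)] $\tn u\le C\|Ru\|_D$.
\item[(iv)] $\|u\|_{B^{-1}}\le\|Ru\|_D\le C\|u\|_{B^{-1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Periodization commutes with $L$. Hence
\[
 \ip{\Ci_\bl(f)R_\bl u}{w_\bl}=\sum_{x\in\Z^k}L(\eta_\bl u)(x)\,w_\bl(x),\qquad
 \ip{Au}{R_\bl^\top w_\bl}=\sum_{x\in\Z^k}\eta_\bl(x)\,Lu(x)\,w_\bl(x).
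\]
Apply Lemma~\ref{lem:comm} and sum over $\bl$, using the Cauchy--Schwarz inequality, (G1) and $V_\bl I\le D_\bl$.

(ii) The block $Z=R_\bl R_{\bl'}^\top$ vanishes unless $\bl$ and $\bl'$ are neighbors. Each index has at most $3^k$ neighbors, so it suffices to bound $D_\bl^{1/2}ZD_{\bl'}^{-1/2}$. Clearly $\|Z\|\le1$. For $z\in X_{\bl'}$, the vector $Zz$ is the periodization of $\phi z$, where $\phi=\eta_\bl\eta_{\bl'}$. Thus $\ip{\Ci_\bl(f)Zz-Z\Ci_{\bl'}(f)z}{w_\bl}$ is the sum in Lemma~\ref{lem:comm}, with $u=z$. By (G2), \eqref{eq:class} and Parseval's identity on $X_{\bl'}$,
\[
 \sum_{x\in Q_\bl^*}\big(V_\bl z(x)^2+\Gamma z(x)\big)\le C\|z\|_{D_{\bl'}}^2\le CV_\bl^{-1}\|D_{\bl'}z\|^2.
\]
Therefore $\|\Ci_\bl(f)Zz-Z\Ci_{\bl'}(f)z\|\le C\|D_{\bl'}z\|$, and
\[
 \|D_\bl Zz\|\le\|\Ci_\bl(f)Zz\|+V_\bl\|Zz\|\le C\|D_{\bl'}z\|.
\]
The number $\|D_\bl^{1/2}ZD_{\bl'}^{-1/2}\|^2$ is an eigenvalue of $Z^\top D_\bl ZD_{\bl'}^{-1}$. It is thus at most $\|Z\|\,\|D_\bl ZD_{\bl'}^{-1}\|\le C$.

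(iii) By (G1),
\begin{equation}\label{eq:Vloc}
 \|V^{1/2}u\|^2\asymp\sum_\bl V_\bl\|R_\bl u\|^2\le\|Ru\|_D^2.
\end{equation}
By \eqref{eq:energy} and part (i) with $w=Ru$,
\[
 \E(u)\le K\ip{Au}{R^\top Ru}\le K\|Ru\|_D^2+C\tn u\,\|Ru\|_D.
\]
Adding the two estimates gives (iii).

(iv) For every $g\in\R^N$, we have $\ip gu=\ip{Rg}{Ru}\le\|g\|_B\|Ru\|_D$. This is the first inequality. The vector $w=D^{-1}RB^{-1}u$ satisfies $R^\top w=u$ and $\|w\|_D=\|u\|_{B^{-1}}$, so (ii) gives the second.
\end{proof}

\subsection{Uniform eigenvalue bounds}
We can now state and prove the main result.

\begin{theorem}\label{thm:main}
For each $k\ge1$ and $K\ge1$ there are constants $\gamma_0,c,C>0$ with the following property. For every $\bn\in\mathbb N^k$, every $f\in\M_K$ and every $0<\gamma\le\gamma_0$, the preconditioner \eqref{eq:P} satisfies
\[
 \lambda\big(P^{-1}YT_\bn(f)\big)\in[-C,-c\gamma]\cup[c\gamma,C]
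\]
for all eigenvalues $\lambda$. In particular, for symbols of Markov type and $\gamma=\gamma_0(k,1)$, the bounds depend only on $k$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $W^{-1}(P^{-1}YA)W=BY\widetilde A$, which is similar to the symmetric matrix
\[
 B^{1/2}Y\widetilde AB^{1/2}=YB^{1/2}\widetilde AB^{1/2}.
\]
The moduli of the eigenvalues are therefore the singular values of $B^{1/2}\widetilde AB^{1/2}$. By Lemma~\ref{lem:local}(iv), it suffices to prove
\begin{equation}\label{eq:goal}
 c\gamma\|Ru\|_D\le\|\widetilde Au\|_B\le C\|Ru\|_D.
\end{equation}

Parts (ii) and (iii) of Lemma~\ref{lem:local} give $\tn{R^\top w}\le C\|w\|_D$. Part (i) and Proposition~\ref{prop:weight} then give
\[
 |\ip{R\widetilde Au-\Ci Ru}w|\le C\tn u\,\|w\|_D\qquad\text{for all }w.
\]
Since $\|\widetilde Au\|_B=\|R\widetilde Au\|_{D^{-1}}$, it follows that
\begin{equation}\label{eq:compare}
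 \big|\,\|\widetilde Au\|_B-\|\Ci Ru\|_{D^{-1}}\big|\le C\tn u.
\end{equation}
In the Fourier basis of each $X_\bl$, we use the scalar inequalities
\[
 \frac{|f|}{(|f|+V_\bl)^{1/2}}\le(|f|+V_\bl)^{1/2}\le\frac{|f|}{(|f|+V_\bl)^{1/2}}+V_\bl^{1/2}.
\]
Together with \eqref{eq:Vloc}, they yield
\[
 \|\Ci Ru\|_{D^{-1}}\le\|Ru\|_D\le\|\Ci Ru\|_{D^{-1}}+C\tn u.
\]
The upper bound in \eqref{eq:goal} now follows from \eqref{eq:compare} and Lemma~\ref{lem:local}(iii). In the other direction, we obtain
\[
 \|Ru\|_D\le\|\widetilde Au\|_B+C\tn u.
\]
By Proposition~\ref{prop:weight} and Lemma~\ref{lem:local}(iv),
\[
 c\gamma\tn u^2\le\ip{\widetilde Au}u\le\|\widetilde Au\|_B\|Ru\|_D.
\]
Consequently,
\[
 \|Ru\|_D\le\|\widetilde Au\|_B+C\gamma^{-1/2}\|\widetilde Au\|_B^{1/2}\|Ru\|_D^{1/2}\le C\gamma^{-1}\|\widetilde Au\|_B+\tfrac12\|Ru\|_D,
\]
which is the lower bound in \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:minres}
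Let $f\in\M_K$, $\gamma=\gamma_0$ and $0<\varepsilon<1$. Preconditioned MINRES reduces the $P^{-1}$-norm of the residual by the factor $\varepsilon$ in at most $C\log(2/\varepsilon)$ iterations. It reduces the Euclidean norm by the same factor in at most $C\log(2N/\varepsilon)$ iterations. Each iteration costs $\mathcal O(N\log N)$ operations.
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:minres}. For the second, let $\sigma=\nu+\sum_j|a_j|$. Since $r_{l_i}\le2N$, we have
\[
 \sigma/(2N)^2\le|f|+V_\bl\le(k+2)\sigma.
\]
Moreover, $R$ is an isometry and $|\omega|\le\log_2N$ on $\Omega$. The spectral condition number of $P$ is therefore at most $CN^3$, and \eqref{eq:minres} applies again. The cost follows from Lemma~\ref{lem:basic} and the FFT product with $A$.
\end{proof}

If the weight is omitted, one obtains a parameter-free preconditioner at the price of a logarithm.

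\begin{corollary}\label{cor:noweight}
For $f\in\M_K$, we have $\kappa(B^{-1},A)\le C\log(2N)$.
\end{corollary}

\begin{proof}
Take $\gamma=\min\{\gamma_0,1/\log_2(2N)\}$. On every retained interval $J_{l_i}$ we have $\gamma|\omega_i|\le C$. By Lemma~\ref{lem:omega}(i), the functions $\eta_\bl\eta_{\bl'}e^{\pm\gamma\omega}$ are adapted to $\bl$ when $\bl'$ is a neighbor of $\bl$. The proof of Lemma~\ref{lem:local}(ii), now with $\|Z\|\le C$, shows that $\|RW^{\pm1}R^\top w\|_D\le C\|w\|_D$. Taking $w=Ru$ and using Lemma~\ref{lem:local}(iv), we get $\|u\|_P\asymp\|u\|_{B^{-1}}$. Hence $\kappa(B^{-1},A)\le C\kappa(P,A)\le C/\gamma$.
\end{proof}

\subsection{Extension to dissipative high-order stencils}
The symbol of BDF2 has a real part that vanishes to fourth order at the origin, so it belongs to no class $\M_K$. Such terms can nevertheless be included. In this subsection the constants may also depend on an integer $p\ge1$.

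\begin{hypothesis}\label{hyp}
The symbol is $f=f_0+\sum_{i=1}^kg_i(\theta_i)\not\equiv0$, where $f_0\in\M_K\cup\{0\}$ and
\[
 g_i(\theta)=\sum_{0<|q|\le p}g_{i,q}(1-e^{\iota q\theta}),\qquad g_{i,q}\in\R.
\]
The drifts $\beta_i=\sum_qq\,g_{i,q}$ satisfy, for all $\theta$ and all $r>0$,
\[
 \sum_q|g_{i,q}|\le K|\beta_i|,\qquad|\beta_i|\,|1-e^{\iota\theta}|^{2p}\le K\re g_i(\theta),\qquad\beta_i\,b_i^0(r)\ge0,
\]
where $b_i^0$ is the drift function of $f_0$.
\end{hypothesis}

The last condition holds, for example, if $g_i=0$ or if $f_0$ is even in $\theta_i$. Now let $\nu$, $a_j$, $h_i$, $\Gamma$ and $\E$ refer to $f_0$, and put
\[
 b_i(r)=b_i^0(r)+\beta_i/r.
\]
Define $\Phi_i$, $\omega_i$, $V$ and $V_\bl$ from $h_i$ and this $b_i$. The operators $A$, $L$, $\Ci$ and $D$ are formed with the full symbol $f$. Then \eqref{eq:P} defines a preconditioner with the same cost as before.

\begin{theorem}\label{thm:high}
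Under Hypothesis~\ref{hyp}, the conclusion of Theorem~\ref{thm:main} holds with $\gamma_0,c,C$ depending only on $k$, $K$ and $p$.
\end{theorem}

\begin{proof}
Only a constant has been added to $rb_i(r)$. Hence Lemma~\ref{lem:scale}(i) remains valid, and with it the rest of that lemma and Lemma~\ref{lem:omega}. Lemmas~\ref{lem:basic} and \ref{lem:hardy} are unchanged. The sign condition gives $|b_i^0(r)|+|\beta_i|/r\le\Phi_i(r)$. Parseval's identity gives
\begin{equation}\label{eq:diss}
 \E(u)+\mathcal F(u)\le K\ip{Au}u,\qquad\mathcal F(u)=\sum_i|\beta_i|\,\|(I-S_i)^pu\|^2.
\end{equation}
It remains to account for the terms $g_i$ in Lemma~\ref{lem:local} and Proposition~\ref{prop:weight}.

\emph{Localization.} In Lemma~\ref{lem:comm}, the term $g_i$ adds
\[
 \sum_qg_{i,q}\big(\phi(x)-\phi(x-qe_i)\big)u(x-qe_i)
\]
to the commutator. Each coefficient here is bounded by $C|\beta_i|/r_{l_i}\le CV_\bl$. It vanishes unless $x$ and $x-qe_i$ lie in the set $Q_\bl^+$ of lattice points within distance $p$ of $Q_\bl$. So Lemma~\ref{lem:comm} holds with the additional term
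\[
 CV_\bl\Big(\sum_{x\in Q_\bl^+}u(x)^2\Big)^{1/2}\|w\|.
\]
Since $r_{l_i}>1/2$, we have $d_i\asymp r_{l_i}$ on $Q_\bl^+\cap\Omega$. Thus these sets satisfy (G1), and the sets $Q_\bl^+$ satisfy (G2). As $0\le\re f_0\le|f|$, the proof of Lemma~\ref{lem:local} goes through.

\emph{The weight.} Let $x,x-qe_i\in\Omega$ with $|q|\le p$, and put $\delta=\omega(x)-\omega(x-qe_i)$. The distance $d_i$ is comparable to $d_i(x)$ along the segment between these points. Lemma~\ref{lem:omega}(i) therefore gives
\[
 |1-e^{-\gamma\delta}-\gamma q\,\omega_i'(x_i)|\le C\gamma\,d_i(x)^{-2}.
\]
Hence $g_i$ contributes $\gamma\beta_i\ip{\omega_i'u}v+\gamma\rho_i(u,v)$ to $\ip{(\widetilde A-A)u}v$, where
\[
 |\rho_i(u,v)|\le C|\beta_i|\,\mathcal N_i(u)\,\|d_i^{-1/2}v\|,\qquad
 \mathcal N_i(u)=\|d_i^{-3/2}u\|+\sum_{0<|q|\le p}\|d_i^{-1/2}(I-S_i^q)u\|,
\]
and the weighted norms are taken over $\Omega$. The first contribution is exactly what is needed for $G$ in \eqref{eq:expansion} to have the same formula with the new $b_i$. Thus \eqref{eq:gain} still holds, with $\rho$ the remainder coming from $f_0$.

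We claim that, for every $\varepsilon>0$,
\begin{equation}\label{eq:interp}
 \mathcal N_i(u)\le C\|d_i^{-1/2}u\|,\qquad\mathcal N_i(u)\le\varepsilon\|d_i^{-1/2}u\|+C_\varepsilon\|(I-S_i)^pu\|.
\end{equation}
Let $\psi=\max\{d_i,1\}^{-1/2}\le1$ on $\Z^k$, and let $z=\psi u$. For $y\in\Omega$ and $|q|\le p$, we have $|\psi(y+qe_i)-\psi(y)|\le Cd_i(y)^{-3/2}$. Commuting $\psi$ with the shifts gives
\[
 \mathcal N_i(u)\le C\|(I-S_i)z\|+C\|d_i^{-3/2}u\|,\qquad\|(I-S_i)^pz\|\le\|(I-S_i)^pu\|+C\|d_i^{-3/2}u\|.
\]
The first bound in \eqref{eq:interp} follows. For the second, Parseval's identity gives
\[
 \|(I-S_i)z\|\le\varepsilon\|z\|+C_\varepsilon\|(I-S_i)^pz\|.
\]
Also, for each integer $m\ge1$,
\[
 \|d_i^{-3/2}u\|\le m^{-1}\|z\|+C_m\|(I-S_i)^pu\|.
\]
Indeed, $u$ vanishes outside $\Omega$, so on each line in direction $i$ its values at the points with $d_i\le m$ are fixed linear combinations of at most $m$ entries of $(I-S_i)^pu$ near the corresponding end. Choosing first $\varepsilon$ and then $m$, and renaming $\varepsilon$, proves \eqref{eq:interp}.

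Since $|\beta_i|/d_i\le V$, the bounds \eqref{eq:interp} with a sufficiently small $\varepsilon$ imply
\[
 |\rho_i(u,v)|\le C\tn u\,\tn v,\qquad\sum_i|\rho_i(u,u)|\le\tfrac14\|V^{1/2}u\|^2+C_2\mathcal F(u).
\]
Combining these with \eqref{eq:gain} and \eqref{eq:diss}, we get
\[
 \ip{\widetilde Au}u\ge\Big(\frac1K-C_1\gamma\Big)\E(u)+\Big(\frac1K-C_2\gamma\Big)\mathcal F(u)+\frac\gamma4\|V^{1/2}u\|^2.
\]
Proposition~\ref{prop:weight} therefore holds after decreasing $\gamma_0$. The proof of Theorem~\ref{thm:main} now applies without change.
\end{proof}

\section{Examples}\label{sec:ex}

All problems below have constant coefficients and are posed on a box with zero exterior values. Infinite stencils are truncated as in Remark~\ref{rem:trunc}.

\begin{example}[Riemann--Liouville equations]\label{ex:RL}
The first-order systems of \cite{source} have symbols
\[
 f(\theta)=\nu+\sum_{i=1}^k\big(\varrho_{i,+}v_{\alpha_i}(\theta_i)+\varrho_{i,-}v_{\alpha_i}(-\theta_i)\big),\qquad\nu,\varrho_{i,\pm}\ge0.
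\]
For $1\le\alpha\le2$, the symbol $v_\alpha$ vanishes at the origin and has coefficients $a_{-1}=1$ and $a_q=(-1)^{q+1}\binom\alpha{q+1}\ge0$ for $q\ge1$. Thus every nonzero such $f$ is of Markov type. Theorem~\ref{thm:main} gives a single bound for all orders in $[1,2]$, all diffusion coefficients, and all step sizes in space and time, including the steady case. In particular, it covers the matrices of Section~\ref{sec:neg}.

The same bound holds after adding nonnegative multiples of $(1-e^{\iota\ip j\theta})^\alpha$, for any lattice directions $j$ and any $0<\alpha\le1$. This includes first-order upwind convection at every P\'eclet number.
\end{example}

\begin{example}[All-at-once systems]
Collect all time steps into one system, and let $f$ be a spatial symbol of Markov type. The Gr\"unwald scheme for a time derivative of order $0<\alpha\le1$, which is backward Euler for $\alpha=1$, gives the $(k+1)$-level symbol
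\[
 \Delta t^{-\alpha}(1-e^{\iota\theta_0})^\alpha+f(\theta).
\]
It is again of Markov type. The rate in \eqref{eq:minres} is therefore independent of the number of time steps, of the final time and of all parameters of the equation.
\end{example}

\begin{example}[Weighted and shifted Gr\"unwald scheme]
For the second-order scheme of \cite{TZD} with shifts $(1,0)$ and $1<\alpha\le2$, one has $a_{-1}=\alpha/2$ and $a_1=\alpha(\alpha^2+\alpha-4)/4$. The other coefficients are nonnegative. Condition \eqref{eq:pair} holds with
\[
 K=\max\Big\{1,\frac{(2-\alpha)(\alpha+3)}{(\alpha-1)(\alpha+2)}\Big\},
\]
and it is preserved by reflections and nonnegative combinations. Theorem~\ref{thm:main} is thus uniform in the step sizes, the coefficients and any added first-order upwind convection, provided that the orders stay away from $1$. We do not claim uniformity as $\alpha\to1$ for this scheme.
\end{example}

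\begin{example}[BDF2 and high-order upwinding]
The symbol $g=\frac32-2e^{\iota\theta}+\frac12e^{2\iota\theta}$ of BDF2, and of second-order upwinding, has drift $1$ and real part $\frac14|1-e^{\iota\theta}|^4$. The third-order upwind symbol $g=\frac16(2e^{-\iota\theta}+3-6e^{\iota\theta}+e^{2\iota\theta})$ has drift $1$ and real part $\frac1{12}|1-e^{\iota\theta}|^4$. Positive multiples and reflections of both satisfy the first two conditions of Hypothesis~\ref{hyp}, with $p=2$ and $K=12$.

Theorem~\ref{thm:high} therefore covers the all-at-once Toeplitz matrix of BDF2 with any spatial symbol in $\M_K$. It also covers these upwind schemes combined with the symmetric case $\varrho_{i,+}=\varrho_{i,-}$ of Example~\ref{ex:RL}, uniformly in the P\'eclet number.
\end{example}

\section{Conclusions}

For every multilevel Toeplitz system of Markov type, we obtained a symbol-based SPD preconditioner of cost $\mathcal O(N\log N)$ whose MINRES convergence rate depends only on the number of levels. This establishes the robustness sought in \cite{source} for the first-order fractional systems considered there. It also applies to convection-dominated and all-at-once problems for which no sector condition holds. The modulus of the symbol is the right quantity in the interior. Near the boundary it is supplemented by windows and by a weight determined by the drift at each scale.

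The constants are effective but have not been optimized, and the admissible value of $\gamma$ given by the proof is very small. We have not carried out numerical experiments, so the practical choice of $\gamma$ and the comparison with $\tau$ preconditioners at moderate sizes remain to be studied. Matrix-valued symbols, variable coefficients, and the limit $\alpha\to1$ for the weighted and shifted Gr\"unwald scheme are not covered by the present theorems.

\end{document}
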